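# Learning the Feedback Capacity of Gaussian Channels with a One-Neuron Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural capacity estimation trains an input generator against a critic that estimates directed information. Existing guarantees let the critic grow without bound and assume that the best generator is found. We ask how small the critic can be if training is still to reach capacity. For Gaussian channels with arbitrary noise covariance and feedback, a quadratic term and one neuron suffice at every fixed block length. The reason is that the estimated entropy obeys an entropy power inequality at every finite width. We deduce that no suboptimal generator is a local maximum, even with nonlinear feedback. We also prove, for two architectures, that alternating training drives the true directed information to the feedback capacity at a polynomial rate. Some regularity of the feedback path is necessary: without it, a generator that conveys no information can obtain nearly full credit from these critics.

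## 1 Introduction

Directed information (DI) [2] measures the causal flow of information through a channel, and its maximum over inputs gives the feedback capacity. Tsur, Aharoni, Goldfeld and Permuter [1] compute this maximum with two networks. A *critic*, their DI neural estimator (DINE), evaluates DI through the Donsker–Varadhan (DV) formula. A *generator*, their neural distribution transformer, turns noise and feedback into channel inputs and climbs the critic's estimate. On Gaussian channels with memory, their experiments recover the known capacities.

The guarantees in [1] concern a supremum over generators, judged by critics of unlimited size. Training uses a fixed critic and local steps, and it could fail in two ways. DI is concave in the input law but not in the generating map, so the generator may get stuck. A small critic also overestimates the output entropy, so the generator is rewarded for deceiving it. How large must the critic be for training to reach capacity?

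### 1.1 Training Against Estimated Information

Error bounds for neural estimators require widths that grow with the desired accuracy [3], and the theory of the DINE is asymptotic [4]. For known memoryless channels, Li et al. [5] prove that Wasserstein gradient steps approach stationarity. Gaussian feedback capacity itself is a convex program once inputs are restricted to linear Gaussian form [6, 7]. Our subject is training that does not impose this form.

The closest convergence results concern flows toward a prescribed isotropic Gaussian. Cozzi and Santambrogio [8] obtain a $1/t$ rate for the sliced Wasserstein flow, and [9, Lemma G.1] obtains it for the Gaussian-smoothed Kullback–Leibler divergence. In channel terms, the latter treats white noise without feedback, with an exact critic and continuous time. Both use entropy as an auxiliary Lyapunov function (see also [10, 11]), an idea that we borrow.

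Removing non-Gaussianity one direction at a time goes back to projection pursuit [12], and adversarial training with small discriminators is studied in [13, 14]. In these works the target law is given. Here it must be discovered, and feedback changes the effective noise during training.

### 1.2 Contributions

Entropies computed over restricted model classes generally lose Shannon's inequalities, including data processing [15]. We show that a finite-width DV estimate keeps the entropy power inequality (EPI) for a Gaussian summand, with the exact constant. We then show that one neuron prevents deception by generators with Lipschitz feedback, and that the Lipschitz condition cannot be dropped.

A causal version of the rotation used by Geng and Nair [16] turns the EPI into a proof that there are no spurious local maxima. The EPI also gives global convergence of training in discrete time, with colored noise, feedback and a critic of fixed width. We know of no earlier global convergence theorem for training a generator against a neural DI estimate.

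### 1.3 Organization

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. The theorems are proved in Section 5 and the supporting lemmas in Section 6.

## 2 Background and Preliminaries

### 2.1 Notation

Logarithms are natural, $|\cdot|$ is the Euclidean or Frobenius norm, and $\mathsf H$ is differential entropy. We write $K_Y=\mathbb E[YY^\top]$ and $\mathsf G(K)=\frac12\log\det(2\pi eK)$. The standard normal density on $\mathbb R^n$ is $\gamma$. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on the channel parameters $(n,\Sigma,P)$ below.

### 2.2 Directed Information and Feedback Capacity

Consider $n$ uses of the channel $Y=X+Z$, where $Z\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Fix $P>0$.

**Definition 1 (Generator).** A generator is a measurable map $X=f(U,Z)$, with latent noise $U$ independent of $Z$, such that $X_i$ depends only on $(U,Z^{i-1})$ and $\mathbb E|X|^2\le P$.

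Since $Z_j=Y_j-X_j$, this describes every randomized feedback encoder. Its DI is
$$\mathsf I(X):=\sum_{i=1}^n\mathsf I(X^i;Y_i|Y^{i-1})=\mathsf H(Y)-\mathsf H(Z).$$

For each $u$, the triangular map $z\mapsto z+f(u,z)$ is a volume-preserving bijection. If $\zeta_u$ is its inverse, then $Y$ has the bounded density $\mathbb E\,p_Z(\zeta_U(y))$. Since $\mathsf H(Y)\ge\mathsf H(Z)$ and $\mathbb E|Y|^2\lesssim1$, the eigenvalues of $\operatorname{Cov}(Y)$ and $K_Y$ are bounded above and away from zero, uniformly over generators.

Let $\mathcal W_\sigma$ be the compact convex set of pairs $w=(A,B)$ with $A\succeq\sigma I$ symmetric, $B$ strictly lower triangular, and $\operatorname{tr}(A^2+B\Sigma B^\top)\le P$. Put
$$N_w=(I+B)\Sigma(I+B)^\top,\qquad K_w=A^2+N_w .$$
Linear regression of $X$ on $Z$ shows that every generator has $K_Y=K_w$ for some $w\in\mathcal W_0$. This gives the block feedback capacity of Cover and Pombra [6]:
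$$\mathsf C:=\max_X\mathsf I(X)=\max_{w\in\mathcal W_0}\mathsf G(K_w)-\mathsf H(Z).\tag{1}$$
It is attained by $A^\star V+B^\star Z$, where $V$ is standard normal and $w^\star=(A^\star,B^\star)$ is a maximizer.

We use the EPI in Lieb's form [19]. For independent $Y,G$ with finite entropies and second moments, and $\alpha\in[0,1]$,
$$\mathsf H(\sqrt{1-\alpha}\,Y+\sqrt\alpha\,G)\ge(1-\alpha)\mathsf H(Y)+\alpha\mathsf H(G).\tag{2}$$

### 2.3 Critics of Finite Width

With a uniform reference measure, the DV formula expresses $\mathsf H(Y)$ as the infimum over $g$ of
$$\ell(g,Y):=\log\int e^{g(y)}\,dy-\mathbb E\,g(Y).$$
The DINE applies this formula symbol by symbol with recurrent critics. We apply it to the whole block.

**Definition 2 (Critic class).** For $m\ge0$, the class $\mathcal G_m$ consists of the functions
$$g(y)=-\tfrac12|Ly|^2+\sum_{j=1}^mc_j\cos(\omega_j\cdot Ly+b_j),\qquad \sum_{j=1}^m|c_j|\big(|\omega_j|^2+|\omega_j|^4\big)\le\tfrac12,$$
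with $L$ invertible. Set $\hat{\mathsf H}_m(Y)=\inf_{g\in\mathcal G_m}\ell(g,Y)$. A critic is *$\varepsilon$-optimal* if it is within $\varepsilon$ of this infimum.

Gibbs' inequality, the choice $L=K_Y^{-1/2}$ with all $c_j=0$, and a change of variables give
$$\mathsf H(Y)\le\hat{\mathsf H}_m(Y)\le\mathsf G(K_Y),\qquad \hat{\mathsf H}_m(MY)=\hat{\mathsf H}_m(Y)+\log|\det M|\tag{3}$$
for invertible $M$. As in [1], the DI estimate is a difference of two DV estimates:
$$\hat{\mathsf I}_m(X):=\hat{\mathsf H}_m(Y)-\hat{\mathsf H}_m(Y-X).$$
By (3), the second term equals $\mathsf H(Z)$. Hence $\mathsf I(X)\le\hat{\mathsf I}_m(X)\le\mathsf C$.

## 3 Main Results

### 3.1 Estimation at Finite Width

**Theorem 1 (EPI for the estimated entropy).** Let $Y$ have finite nonsingular covariance, and let $G$ be an independent, centered, nondegenerate Gaussian vector. For every $m\ge0$ and $\alpha\in[0,1]$,
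$$\hat{\mathsf H}_m(\sqrt{1-\alpha}\,Y+\sqrt\alpha\,G)\ge(1-\alpha)\hat{\mathsf H}_m(Y)+\alpha\mathsf H(G).\tag{4}$$
Consequently, $e^{2\hat{\mathsf H}_m(Y+G)/n}\ge e^{2\hat{\mathsf H}_m(Y)/n}+e^{2\mathsf H(G)/n}$.

No approximation error appears, however far $\hat{\mathsf H}_m(Y)$ is from $\mathsf H(Y)$. The next result says when a high estimate can be trusted.

**Theorem 2 (Fidelity).** Let $m\ge1$.

1. A generator has $\hat{\mathsf I}_m(X)=\mathsf C$ if and only if $\mathsf I(X)=\mathsf C$.
2. If $f(u,\cdot)$ is $\Lambda$-Lipschitz for all $u$, then, with a constant that also depends on $\Lambda$,
$$\mathsf C-\mathsf I(X)\lesssim\big(\mathsf C-\hat{\mathsf I}_m(X)\big)^{1/(3n+9)}.$$
3. If $\Sigma=I$ and $n\ge2$, there is a generator with $\mathsf I(X)=0$ and $\hat{\mathsf I}_m(X)\ge(1-1/n)\mathsf C$ for all $m$.

Part 1 fails for $m=0$, since a quadratic critic sees only second moments. One neuron is therefore the least possible number.

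### 3.2 Optimization at Finite Width

Give a generator $f$ two more independent latent inputs: a copy $W$ of $Z$ and a standard normal vector $V$. For $\theta\in[0,\pi/2]$ and $w\in\mathcal W_0$, define
$$\begin{gathered}Z'=\cos\theta\,Z-\sin\theta\,W,\qquad Z''=\sin\theta\,Z+\cos\theta\,W,\\ X^{\theta,w}=\cos\theta\,f(U,Z')+\sin\theta\,(AV+BZ'').\end{gathered}\tag{5}$$

**Theorem 3 (No spurious local maxima).** Each $X^{\theta,w}$ is a generator, and for every $m\ge0$,
$$\hat{\mathsf I}_m(X^{\theta,w^\star})\ge\hat{\mathsf I}_m(X)+\sin^2\theta\,\big(\mathsf C-\hat{\mathsf I}_m(X)\big).$$
The same inequality holds for $\mathsf I$.

If $f$ is Lipschitz in $z$, then (5) moves each sample by at most a constant times $\theta(|X|+|Z|+|W|+|V|)$. A suboptimal generator can thus be improved at second order by a small displacement of its samples.

**Remark 1 (Peak constraints).** This is not a consequence of concavity in the input law. Take $n=\Sigma=1$, impose $|X|\le a$, and let $X$ put arbitrary positive masses on $\pm a$. Set $i(x)=\mathsf D_{\mathsf{KL}}(P_{Y|X=x}\|P_Y)$. Then $\mathsf I(X')\le\mathbb E\,i(X')$, with equality at $X'=X$. Moreover, $i'(x)=x-\mathbb E\,\hat x(x+Z)$, where the posterior mean $\hat x$ satisfies $|\hat x|<a$. Hence $i'(a)>0>i'(-a)$, and no uniformly small displacement improves $X$, however unbalanced its masses.

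We now turn to training. The first architecture starts from uniform noise, so it must learn the shape of the input law as well as the power allocation and the feedback. It is
$$X=A\,h(U)+BZ,\qquad U\sim\mathsf{Unif}([0,1]^n),\qquad\mathbb E[h(U)h(U)^\top]=I.$$
It consists of a whitened network $h$, a linear output layer $A$ and linear feedback taps $B$.

> **Algorithm 1: Alternating training**
>
> **Input:** width $m\ge1$, number of rounds $T\ge4$, floor $\sigma$ with $n\sigma^2\le P$.
>
> Set $\eta=T^{-1/2}$ and $h_0(u)=\sqrt{12}\,(u-\frac12\mathbf 1)$. Pick any $w_0\in\mathcal W_\sigma$.
>
> For $k=0,\dots,T-1$, with $X_k,Y_k$ denoting the input and output blocks under $(h_k,w_k)$:
>
> 1. **Critic.** Choose an $\eta^2$-optimal $g_k\in\mathcal G_m$ for $Y_k$, measurably in the past.
> 2. **Sample.** Draw fresh noise $z_k\sim\mathcal N(0,\Sigma)$ and set $\Psi_k(h,w)=\mathbb E_U\,g_k(Ah(U)+(I+B)z_k)$.
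> 3. **Linear layers.** Let $w_{k+1}$ be the projection of $w_k-\eta\nabla_w\Psi_k(h_k,w_k)$ onto $\mathcal W_\sigma$.
> 4. **Network.** Set $\tilde h=h_k-\eta A_k\nabla g_k(A_kh_k+(I+B_k)z_k)$ and $h_{k+1}=(\mathbb E_U[\tilde h\tilde h^\top])^{-1/2}\tilde h$.

Steps 3 and 4 form one projected stochastic gradient ascent step on the DI estimate with the critic frozen. The gradient in $h$ is taken in $L^2$, so each round appends a residual block of $m$ neurons.

**Theorem 4 (Global convergence).** With $\sigma=T^{-1/16}$ and any $m\ge1$, Algorithm 1 satisfies
$$\frac1T\sum_{k<T}\mathbb E\big[\mathsf C-\mathsf I(X_k)\big]\lesssim T^{-1/8}.$$

The bound concerns the true DI. If $B$ is held at zero, the same proof gives convergence to the water-filling capacity without feedback.

The second architecture has finitely many weights and allows nonlinear feedback. Let $f_\phi$ be a family of generators indexed by a compact convex set $\Phi$ in a Euclidean space. Assume that $f_\phi(u,z)$ is twice continuously differentiable in $(\phi,z)$ and uniformly Lipschitz in $z$. Assume also that it and these derivatives are bounded by a fixed polynomial in $|z|$. An LSTM with bounded weights and bounded latent noise qualifies, once scaled by a constant to meet the power constraint.

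Insert $f_\phi$ into (5), and train $v=(\phi,\theta,w)\in\Phi\times[\theta_0,\pi/2]\times\mathcal W_\sigma$ for a fixed $\theta_0\in(0,\pi/2)$. Each round fits $g_k$ as in Step 1, draws one fresh $(U,V,W,Z)$, and takes a projected step along $-\eta\nabla_vg_k(Y)$.

**Theorem 5 (Nonlinear feedback).** Let $m\ge1$, $T\ge4$, $\eta=T^{-1/2}$ and $\sigma=T^{-1/12}$, with $n\sigma^2\le P$. From every initialization,
$$\frac1T\sum_{k<T}\mathbb E\big[\mathsf C-\hat{\mathsf I}_m(X_k)\big]\lesssim T^{-1/6},\qquad\frac1T\sum_{k<T}\mathbb E\big[\mathsf C-\mathsf I(X_k)\big]\lesssim T^{-1/(18n+54)}.$$
The constants also depend on $\theta_0$ and the family $f_\phi$.

Here the linear Gaussian branch alone can approach capacity. Theorem 5 says that the nonlinear branch can neither trap the training nor deceive the critic.

## 4 Concluding Remarks and Future Work

On Gaussian channels, a critic can guide a generator to capacity without estimating DI accurately along the way. Our critics have two useful properties: they are closed under Gaussian smoothing, and they detect every departure from Gaussianity.

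The training theorems assume a near-optimal critic for the population objective in each round, and Algorithm 1 uses exact averages over $U$. The block length is fixed, the constants may grow rapidly with it, and we do not claim that the exponents are sharp. We have not proved convergence for the unmodified LSTM pair of [1]. Doing so would require removing the linear branch from Theorem 5 and extending Theorem 1 to recurrent critics.

## 5 Proofs

### 5.1 Proof of Theorem 1

We dualize (2), in the spirit of [20], and observe that the dual operation preserves the width.

The cases $\alpha\in\{0,1\}$ are immediate. Otherwise put $\beta=1-\alpha$, fix $g\in\mathcal G_m$, and define
$$g'(y)=\beta^{-1}\,\mathbb E\,g(\sqrt\beta\,y+\sqrt\alpha\,G).$$
Up to an additive constant, $g'$ has the form in Definition 2, with the same $L$ and $b_j$, and with
$$\omega_j'=\sqrt\beta\,\omega_j,\qquad c_j'=\beta^{-1}c_j\,\mathbb E\cos(\sqrt\alpha\,\omega_j\cdot LG).$$
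These parameters satisfy the weight constraint. Constants do not affect $\ell$, so $\ell(g',Y)\ge\hat{\mathsf H}_m(Y)$.

Let $Y'$ be independent of $G$, with density proportional to $e^{g'}$. Gibbs' inequality and (2) give
$$\log\int e^g-\beta\,\mathbb E\,g'(Y')\ge\mathsf H(\sqrt\beta\,Y'+\sqrt\alpha\,G)\ge\beta\mathsf H(Y')+\alpha\mathsf H(G).$$
Since $\mathsf H(Y')+\mathbb E\,g'(Y')=\log\int e^{g'}$, we obtain
$$\log\int e^g\ge\beta\log\int e^{g'}+\alpha\mathsf H(G).$$
Subtract $\mathbb E\,g(\sqrt\beta\,Y+\sqrt\alpha\,G)=\beta\,\mathbb E\,g'(Y)$ and take the infimum over $g$. This proves (4).

For the last claim, apply (4) to $Y/\sqrt\beta$ and $G/\sqrt\alpha$, use (3), and choose $\alpha/\beta=e^{2(\mathsf H(G)-\hat{\mathsf H}_m(Y))/n}$. ∎

### 5.2 Proof of Theorem 2

Let $\nu(Y)=\mathsf G(K_Y)-\hat{\mathsf H}_m(Y)\in[0,\mathsf C]$. This is the non-Gaussianity that the critics detect. In Lemmas 1–3, $Y$ is the output of a generator.

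**Lemma 1 (Regularity of good critics).** Every $1$-optimal $g\in\mathcal G_m$ satisfies $|\nabla g(y)|\lesssim1+|y|$, and its derivatives of orders two to four are $O(1)$. The eigenvalues of $-\nabla^2g$ are bounded away from zero. These bounds are uniform in $m$.

**Lemma 2 (What one neuron detects).** Let $m\ge1$, and let $p$ and $\chi$ be the density and characteristic function of $K_Y^{-1/2}Y$. Then
$$|\chi(\omega)-e^{-|\omega|^2/2}|\le(1+|\omega|^2)\sqrt{8\nu(Y)},\tag{6}$$
$$\mathsf G(K_Y)-\mathsf H(Y)\lesssim\|p-\gamma\|_\infty^{5/6}.\tag{7}$$

Put $s=\mathsf C+\mathsf H(Z)-\mathsf G(K_Y)\ge0$. Then
$$\mathsf C-\hat{\mathsf I}_m=s+\nu(Y),\qquad\mathsf C-\mathsf I=s+\mathsf G(K_Y)-\mathsf H(Y).\tag{8}$$

*Part 1.* If $\hat{\mathsf I}_m=\mathsf C$, then $s=\nu=0$. By (6), $Y$ is centered Gaussian, so $\mathsf I=\mathsf C$. The converse follows from $\mathsf I\le\hat{\mathsf I}_m\le\mathsf C$.

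*Part 2.* The recursion $\zeta_i=y_i-f_i(u,\zeta^{i-1})$ shows that $\zeta_u$ is Lipschitz, uniformly in $u$. Hence $p$ is Lipschitz. Convolving $p-\gamma$ with $\mathcal N(0,r^2I)$, for $r\le1$, changes it by $O(r)$ in supremum norm. Fourier inversion and (6) therefore give
$$\|p-\gamma\|_\infty\lesssim r+\sqrt\nu\,r^{-n-2}.$$
For $\nu>0$, take $r=\min\{1,\nu^{1/(2n+6)}\}$. Then (7) bounds $\mathsf G(K_Y)-\mathsf H(Y)$ by a constant times $\nu^{5/(12n+36)}\lesssim\nu^{1/(3n+9)}$. The case $\nu=0$ follows from (6). Now apply (8).

*Part 3.* Let $\xi$ be the standard normal distribution function evaluated at $Z_1$, and let $\xi_j$ be the fractional part of $j\xi$. Each $\xi_j$ is uniform. Choose a Borel map $R$ that sends the uniform law on $[0,1]$ to $\mathcal N(0,\frac P{n-1}I_{n-1})$, and put $X^{(j)}=(0,R(\xi_j))$. Since $Y_1=Z_1$, each input symbol is a function of past outputs. Thus $\mathsf I(X^{(j)})=0$.

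For bounded measurable $a,b$, the Riemann–Lebesgue lemma and approximation in $L^2$ give $\mathbb E[a(\xi)b(\xi_j)]\to\mathbb E\,a(\xi)\,\mathbb E\,b(\xi)$. Hence $Y^{(j)}$ converges weakly to a centered Gaussian $G$ with independent coordinates, of variance $1$ in the first place and $1+P/(n-1)$ elsewhere. As $\mathbb E|Y^{(j)}|^2=\mathbb E|G|^2$, it also converges in the Wasserstein distance $\mathsf W_2$.

By Lemma 1, every $1$-optimal critic for $Y^{(j)}$ satisfies
$$\ell(g,Y^{(j)})\ge\ell(g,G)-O\big(\mathsf W_2(Y^{(j)},G)\big)\ge\mathsf H(G)-o(1),$$
uniformly in $m$. Finally,
$$\mathsf H(G)-\mathsf H(Z)=\tfrac{n-1}2\log\big(1+\tfrac P{n-1}\big)>\tfrac{n-1}2\log\big(1+\tfrac Pn\big)=(1-1/n)\mathsf C.$$
Any sufficiently large $j$ proves the claim. ∎

### 5.3 Proof of Theorem 3

The vectors $Z'$ and $Z''$ are independent copies of $Z$, and $Z=\cos\theta\,Z'+\sin\theta\,Z''$. The $i$th coordinate of $X^{\theta,w}$ depends on $Z$ only through $Z^{i-1}$. The two summands in (5) are independent and the second is centered, so the power is at most $P$. The output is
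$$Y^{\theta,w}=\cos\theta\,\big(f(U,Z')+Z'\big)+\sin\theta\,G_w,\qquad G_w=AV+(I+B)Z''.\tag{9}$$
The first bracket has the law of $Y$ and is independent of $G_w\sim\mathcal N(0,K_w)$. Take $w=w^\star$ and apply (4), or (2) for $\mathsf I$, with $\alpha=\sin^2\theta$. ∎

### 5.4 Proof of Theorem 4

Differentiating Theorem 1 gives an analog of Stam's inequality, with the critic's mean curvature in place of Fisher information.

**Lemma 3 (Stam inequality for a critic).** Let $g$ be $\eta^2$-optimal for $Y$, with $0<\eta\le\frac12$. Put $J=-\mathbb E\nabla^2g(Y)$ and $\delta=\operatorname{tr}(JK_Y)-n$. Then, for a constant $\kappa>0$,
$$\mathbb E[\nabla g(Y)Y^\top]=-I+O(\eta),\tag{10}$$
$$2\nu(Y)+\kappa|J-K_Y^{-1}|^2\le\delta+O(\eta).\tag{11}$$

We also need a version of the Moreau envelope argument of Davis and Drusvyatskiy [17]; see [18] for its use under hidden convexity. Below, $\mathbb E_k$ conditions on everything that precedes the draw in round $k$.

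**Lemma 4 (Projected gradient steps).** Let $\mathcal V$ be a compact convex subset of a Euclidean space with diameter at most $\Lambda$, and let $F:\mathcal V\to[0,\Lambda]$ be lower semicontinuous. Let $0<\sigma\le1$ and $\eta=T^{-1/2}$. Let $v_{k+1}$ be the projection of $v_k-\eta\hat u_k$ onto $\mathcal V$, where $\mathbb E_k|\hat u_k|^2\le\Lambda$, and put $u_k=\mathbb E_k\hat u_k$. Assume:

- **(a)** $F(v)\ge F(v_k)+\langle u_k,v-v_k\rangle-\Lambda|v-v_k|^2-\varepsilon_k$ for all $v\in\mathcal V$, where $\varepsilon_k\ge0$.
- **(b)** For all $v\in\mathcal V$ and $\alpha\in(0,1)$, some $v^\alpha\in\mathcal V$ satisfies $|v^\alpha-v|\le\Lambda\alpha/\sigma$ and $F(v^\alpha)\le(1-\alpha)F(v)+\Lambda\alpha\sigma^2$.

With $\bar\varepsilon=\frac1T\sum_{k<T}\mathbb E\varepsilon_k$ and a constant depending only on $\Lambda$,
$$\frac1T\sum_{k<T}\mathbb EF(v_k)\lesssim\sigma^2+\bar\varepsilon+\sigma^{-1}\sqrt{\eta+\bar\varepsilon}.$$

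*Step 1: Entropy of the hidden layer.* Let $S_k=h_k(U)$, with all laws taken conditionally on the past. Whitening gives $K_{Y_k}=K_{w_k}$ and
$$a_k:=\mathsf G(I)-\mathsf H(S_k)\ge0,\qquad a_0=\tfrac n2\log(\pi e/6).$$
We omit the index $k$ within a round. Gaussian integration by parts, followed by (10), gives
$$\mathbb E[\nabla g(Y)Z^\top]=-J(I+B)\Sigma,\qquad\mathbb E[\nabla g(Y)S^\top]A=-I+JN_w+O(\eta).\tag{12}$$

Because $g$ is concave, the map $s\mapsto s-\eta A\nabla g(As+(I+B)z)$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism, with Jacobian $I-\eta A\nabla^2g\,A$. Let $\Gamma=\mathbb E_U[\tilde h\tilde h^\top]$, which is nonsingular because $\tilde h(U)$ has a density. A change of variables, Lemma 1 and $\log\det\Gamma\le\operatorname{tr}\Gamma-n$ yield
$$\begin{aligned}a_{k+1}-a_k&=-\mathbb E_U\log\det(I-\eta A\nabla^2g\,A)+\tfrac12\log\det\Gamma\\&\le\eta\,\mathbb E_U\big[\operatorname{tr}(A^2\nabla^2g)-AS\cdot\nabla g\big]+O\big(\eta^2(1+|z|^2)\big),\end{aligned}$$
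with derivatives evaluated at $AS+(I+B)z$. Average over $z$ and use (12):
$$\mathbb E_k\,a_{k+1}-a_k\le-\eta\big[\operatorname{tr}\big(J(A^2+N_w)\big)-n\big]+O(\eta^2)=-\eta\delta_k+O(\eta^2).$$
This holds however $A$ and $B$ move. Summing over $k$ and applying (11) gives
$$\frac1T\sum_{k<T}\mathbb E\big[\nu(Y_k)+|J_k-K_{w_k}^{-1}|^2\big]\lesssim\frac{a_0}{\eta T}+\eta\lesssim\eta.\tag{13}$$

*Step 2: The linear layers.* Let $F(w)=\mathsf C+\mathsf H(Z)-\mathsf G(K_w)$. This function is smooth on $\mathcal W_0$. Its gradient is the projection of $(-K_w^{-1}A,\,-K_w^{-1}(I+B)\Sigma)$ onto symmetric and strictly lower triangular matrices, respectively.

Put $\hat u_k=\nabla_w\Psi_k$. Lemma 1 gives $|\hat u_k|\lesssim1+|z_k|^2$. Its conditional mean $u_k$ is the same projection of $(\mathbb E[\nabla g\,S^\top],\mathbb E[\nabla g\,Z^\top])$. Since
$$-I+JN_w=-K_w^{-1}A^2+(J-K_w^{-1})N_w$$
and $A\succeq\sigma I$, (12) implies
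$$|u_k-\nabla F(w_k)|\lesssim\sigma^{-1}\big(|J_k-K_{w_k}^{-1}|+\eta\big).$$
Thus (a) holds with $\varepsilon_k=|u_k-\nabla F(w_k)|^2$, and (13) gives $\bar\varepsilon\lesssim\eta/\sigma^2$.

For (b), we use the convexity behind [7]. Put $t=n\sigma^2/P$ and define $\bar w\in\mathcal W_\sigma$ by
$$\bar A^2=(1-t)(A^\star)^2+\sigma^2I,\qquad\bar B=\sqrt{1-t}\,B^\star.$$
Then $|K_{\bar w}-K_{w^\star}|\lesssim\sigma^2$, so $F(\bar w)\lesssim\sigma^2$. Given $w\in\mathcal W_\sigma$, define $w^\alpha=(A_\alpha,B_\alpha)$ by
$$B_\alpha=(1-\alpha)B+\alpha\bar B,\qquad A_\alpha^2=(1-\alpha)A^2+\alpha\bar A^2+\alpha(1-\alpha)(B-\bar B)\Sigma(B-\bar B)^\top.$$
Expanding the squares shows that
$$K_{w^\alpha}=(1-\alpha)K_w+\alpha K_{\bar w},\tag{14}$$
and that the power interpolates in the same way. Hence $w^\alpha\in\mathcal W_\sigma$. The matrix square root is $(2\sigma)^{-1}$-Lipschitz on $\{M\succeq\sigma^2I\}$, so $|w^\alpha-w|\lesssim\alpha/\sigma$. Concavity of $\mathsf G$ now gives (b). By Lemma 4,
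$$\frac1T\sum_{k<T}\mathbb EF(w_k)\lesssim\sigma^2+\sqrt\eta/\sigma^2\lesssim T^{-1/8}.\tag{15}$$

*Step 3: The true DI.* The vector $K_{w_k}^{-1/2}Y_k$ has an independent Gaussian summand with covariance at least $\kappa'I$, for a constant $\kappa'\in(0,1]$. The left side of (6) is therefore also at most $2e^{-\kappa'|\omega|^2/2}$. Take the geometric mean of the two bounds, with weights $4/5$ and $1/5$. Fourier inversion gives $\|p-\gamma\|_\infty\lesssim\nu(Y_k)^{2/5}$. By (7) and (8),
$$\mathsf C-\mathsf I(X_k)\le F(w_k)+O\big(\nu(Y_k)^{1/3}\big).$$
Jensen's inequality and (13) bound the average of the last term by $O(T^{-1/6})$. Together with (15), this proves the theorem. ∎

### 5.5 Proof of Theorem 5

Let $X_v,Y_v$ be the input and output at weights $v$. Put $F(v)=\mathsf C-\hat{\mathsf I}_m(X_v)$, a supremum of continuous functions. By Lemma 1 and the growth assumptions, $v\mapsto\mathbb E\,g_k(Y_v)$ has a uniformly bounded Hessian, and its stochastic gradient has a bounded second moment. Near-optimality of $g_k$ gives
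$$F(v)\ge F(v_k)-\eta^2+\mathbb E\,g_k(Y_v)-\mathbb E\,g_k(Y_{v_k}).$$
Hence (a) holds with $\varepsilon_k=\eta^2$.

Given $v=(\phi,\theta,w)$, define $\theta_\alpha\in[\theta,\pi/2]$ by $\cos^2\theta_\alpha=(1-\alpha)\cos^2\theta$. Put $\alpha'=\alpha/\sin^2\theta_\alpha\le1$ and $v^\alpha=(\phi,\theta_\alpha,w^{\alpha'})$. Since $\theta\ge\theta_0$, we have $|v^\alpha-v|\lesssim\alpha/\sigma$. By (14),
$$\sin^2\theta_\alpha\,K_{w^{\alpha'}}=(1-\alpha)\sin^2\theta\,K_w+\alpha K_{\bar w}.$$
So, by (9), $Y_{v^\alpha}$ has the law of $\sqrt{1-\alpha}\,Y_v+\sqrt\alpha\,G$, with $G\sim\mathcal N(0,K_{\bar w})$ independent of $Y_v$. Theorem 1 gives (b).

Lemma 4 bounds the average of $\mathbb EF(v_k)$ by $O(\sigma^2+\sqrt\eta/\sigma)=O(T^{-1/6})$. The generators are uniformly Lipschitz in $z$, so part 2 of Theorem 2 and Jensen's inequality give the second bound. ∎

## 6 Proofs of Lemmas

### 6.1 Proof of Lemma 1

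The weight constraint implies $\frac12L^\top L\preceq-\nabla^2g\preceq\frac32L^\top L$. Let $y_0$ maximize $g$. Comparing $g$ with the two corresponding quadratics centered at $y_0$ gives
$$\ell(g,Y)\ge\tfrac n2\log\tfrac{4\pi}3-\log|\det L|+\tfrac14\operatorname{tr}\big(L\operatorname{Cov}(Y)L^\top\big)+\tfrac14|L(\mathbb EY-y_0)|^2.$$
The left side is at most $\mathsf G(K_Y)+1$, and $\operatorname{Cov}(Y)$ is uniformly positive definite. For $c>0$, the function $cs^2-\log s$ is bounded below and diverges at $0$ and $\infty$. Therefore $|L|$, $|L^{-1}|$ and $|y_0|$ are $O(1)$. The claims follow from $\nabla g(y_0)=0$, the Hessian bounds above, and $\sum_j|c_j||\omega_j|^r\le\frac12$ for $r=2,3,4$. ∎

### 6.2 Proof of Lemma 2

Let $\Delta\le2$ be the left side of (6), let $L=K_Y^{-1/2}$, and let $G\sim\gamma$. Choose $b$ so that
$$\mathbb E\cos(\omega\cdot LY+b)-\mathbb E\cos(\omega\cdot G+b)=\Delta.$$
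The one-neuron critic with these parameters and $c=\Delta/(4(1+|\omega|^2)^2)$ belongs to $\mathcal G_m$. Hoeffding's lemma gives
$$\ell(g,Y)\le\mathsf G(K_Y)-c\Delta+c^2/2\le\mathsf G(K_Y)-c\Delta/2,$$
which proves (6).

Put $\rho(y)=1+|y|^2$. Since $\int\rho p=\int\rho\gamma$,
$$\int\rho\,|p-\gamma|=2\int\rho\,(\gamma-p)_+\le2\|p-\gamma\|_\infty^{5/6}\int\rho\,\gamma^{1/6}.$$
The left side of (7) equals $\int[p\log(p/\gamma)-p+\gamma]$. Where $p<\gamma$, the integrand is at most $\gamma-p$. Elsewhere it is at most $(p-\gamma)\log(p/\gamma)\lesssim\rho\,(p-\gamma)$, because $p$ is bounded. This proves (7). ∎

### 6.3 Proof of Lemma 3

For $|M|\le1$, (3) and near-optimality give
$$\ell(g,(I+\eta M)Y)\ge\ell(g,Y)+\eta\operatorname{tr}M-O(\eta^2).$$
By Lemma 1, the left side equals $\ell(g,Y)-\eta\,\mathbb E[\nabla g(Y)\cdot MY]+O(\eta^2)$. Using both $M$ and $-M$ proves (10).

Next take an independent $G\sim\mathcal N(0,J^{-1})$. Put $Y_\alpha=\sqrt{1-\alpha}\,Y+\sqrt\alpha\,G$ and $q(\alpha)=\ell(g,Y_\alpha)$. Gaussian integration by parts gives
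$$q'(\alpha)=\tfrac12\,\mathbb E\Big[(1-\alpha)^{-1/2}\,Y\cdot\nabla g(Y_\alpha)-\operatorname{tr}\big(J^{-1}\nabla^2g(Y_\alpha)\big)\Big].$$
By (10), $q'(0)=O(\eta)$. A second differentiation and integration by parts involves derivatives of $g$ up to order four and moments of $Y$ up to order two. Hence $q''=O(1)$ on $(0,\frac12]$, and $q(\eta)\le\hat{\mathsf H}_m(Y)+O(\eta^2)$.

On the other hand, Theorem 1 gives $q(\eta)\ge(1-\eta)\hat{\mathsf H}_m(Y)+\eta\,\mathsf G(J^{-1})$. Thus $\mathsf G(J^{-1})\le\hat{\mathsf H}_m(Y)+O(\eta)$, that is,
$$2\nu(Y)\le\log\det(JK_Y)+O(\eta).$$
The eigenvalues $\mu_i$ of $K_Y^{1/2}JK_Y^{1/2}$ lie in a fixed compact subset of $(0,\infty)$. There, $\log\mu\le\mu-1-c(\mu-1)^2$ for some $c>0$. Summing over $i$ and using $|J-K_Y^{-1}|^2\lesssim\sum_i(\mu_i-1)^2$ proves (11). ∎

### 6.4 Proof of Lemma 4

Let $M(v)=\min_{v'\in\mathcal V}\{F(v')+2\Lambda|v'-v|^2\}\in[0,\Lambda]$, and let $v_k+d_k$ attain $M(v_k)$. Then $F(v_k+d_k)+2\Lambda|d_k|^2\le F(v_k)$, so (a) gives $\langle u_k,d_k\rangle\le\varepsilon_k-\Lambda|d_k|^2$. Projection is nonexpansive, and hence
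$$\mathbb E_kM(v_{k+1})\le F(v_k+d_k)+2\Lambda\,\mathbb E_k|d_k+\eta\hat u_k|^2\le M(v_k)+4\Lambda\eta\big(\varepsilon_k-\Lambda|d_k|^2\big)+2\Lambda^2\eta^2.$$
Summation gives $\frac1T\sum_{k<T}\mathbb E|d_k|^2\lesssim\eta+\bar\varepsilon$.

Apply (b) at the minimizer $v_k+d_k$ and let $\alpha\downarrow0$. Minimality forces
$$F(v_k+d_k)\le\Lambda\sigma^2+4\Lambda^2|d_k|/\sigma.$$
Finally, (a) gives $F(v_k)\le F(v_k+d_k)+O(|d_k|)+\varepsilon_k$. Averaging and the Cauchy–Schwarz inequality complete the proof. ∎
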